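# On Necessary and Sufficient Conditions for Consistency of the Redescending M-kernel Smoother with Shrinking Scale

Claude

*Autonomous unpublished manuscript*

**Abstract**

The jump preserving smoother of Chu, Glad, Godtliebsen and Marron climbs from one observation to the next mode of a local density estimate. For window widths $h_n\to0$ with $nh_n\to\infty$, scales $g_n\to0$ and smooth score functions, we characterize its pointwise consistency, in smooth regions and at jumps, by an integral test. The residual density need only be bounded, and locally bounded away from zero on its support, an interval around 0. If its derivative is bounded, continuous and vanishes in the support only at 0, the test reduces in smooth regions to $nh_ng_n^3/\log(1/g_n)\to\infty$. With the Gaussian score function, consistency in smooth regions holds for all unimodal densities with a unique continuous peak at 0 if and only if $g_n^2\log(nh_n)\to\infty$.

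**Keywords:** nonparametric regression, jump preserving M-kernel estimation, consistency, integral test, spurious modes

**AMS Subject classification:** 62G07, 62G20, 62G35

## 1 Introduction

Suppose that a regression function $m:[0,1]\to\mathbb R$, which may have a jump, is observed through $Y_i=m(x_i)+\varepsilon_i$, $i=1,\dots,n$. The residuals $\varepsilon_i$ are independent with a common density $f$.

Härdle and Gasser (1984) estimated $m(x)$ by a locally weighted M-estimator with a monotone $\psi$-function. Chu et al. (1998) used a redescending one. Their objective function is a density estimate with scale $g_n$, built from the observations in a window of half-width $h_n$, and their estimator is the mode reached by ascent from the central observation. Rue et al. (2002) gave a local linear version.

The closest work to ours is Hillebrand and Müller (2004). They proved consistency in smooth regions when $nh_ng_n^4\to\infty$ and $f'$ is Lipschitz continuous and vanishes in the support only at 0. They proved consistency at a jump if, in addition, the support of $f$ is shorter than the jump. For the densities with saddle points that were admitted by Chu et al., they proved inconsistency when the score function has compact support, $nh_ng_n^5\to0$ and $nh_n^3g_n^3\to0$. Hillebrand and Müller (2007) carried the positive results over to images with corners, with the same fourth power of a shrinking scale.

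Related questions have been studied for kernel density estimates. Silverman (1978) found the bandwidth condition for uniform consistency of their derivatives. Mammen et al. (1992), Mammen (1995) and Geshkovski et al. (2024) studied the expected number of modes, and Cheng and Hall (1999) studied the critical bandwidth at a shoulder. Arias-Castro et al. (2016) and Arias-Castro and Qiao (2022) gave sufficient conditions for consistency of ascent methods for smooth densities with nondegenerate modes. To our knowledge, no condition that is both necessary and sufficient has been given for the smoother.

Our main result, Theorem 1, is such a condition. It holds at smooth points and at jumps under the standing Assumptions $\mathcal C1$ to $\mathcal C5$ below. These require neither smoothness nor unimodality of $f$, and no relation between $g_n$ and $nh_n$. Evaluating the condition gives the following results.

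- If $f'$ is bounded, continuous and vanishes in the support only at 0, consistency in smooth regions is equivalent to $nh_ng_n^3/\log(1/g_n)\to\infty$. Consistency on both sides of a jump requires exactly one more condition: the support of $f$ is no longer than the jump.
- If moreover $f''(0)<0$ and the score function has a first moment, there is a range of consistent bandwidths in which the limit law of the error has two atoms.
- Finitely many saddle points of order at most $\alpha$ are harmless in smooth regions if $nh_ng_n^{3+2\alpha}\to\infty$ and the score function has a moment of order $\alpha$. The condition is necessary if order $\alpha$ occurs and $h_n=O(g_n)$ or $m$ is locally constant.
- With the Gaussian score function, $g_n^2\log(nh_n)\to\infty$ is necessary and sufficient for consistency in smooth regions under all unimodal densities with a unique continuous peak at 0. These may have flat pieces and discontinuities.

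The reduction of consistency to the sign of the derivative of the objective function is due to Hillebrand and Müller (2004). What we add is a two-sided estimate for the probability of a wrong sign. It adapts the upcrossing and second moment methods of Gaussian extreme value theory (see Leadbetter et al. (1983)) to an arbitrary boundary, and uses the Gaussian approximation of Chernozhukov et al. (2017).

Section 2 contains the assumptions and Section 3 the criterion. Smooth regions are treated in Section 4, jumps in Section 5, and densities with saddle points or flat pieces in Section 6.

## 2 Assumptions and existence of $m_n(x)$

We write $g=g_n$, $h=h_n$, $N=nh$ and $L_g(y)=L(y/g)/g$. Let $x_{i_0}$ be the design point nearest to $x$ (the left one if there are two), and put

$$H_{n,x}(y):=\frac1{N}\sum_{i=1}^nK\Big(\frac{x-x_i}{h}\Big)L_g(y-Y_i).$$

The estimator $m_n(x)$ is the local maximum point of $H_{n,x}$ nearest to $Y_{i_0}$ in the direction of ascent. We fix two conventions for degenerate cases. If the set of local maximum points is not closed, its closure is used. If $H'_{n,x}(Y_{i_0})=0$, then $m_n(x):=Y_{i_0}$.

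The following assumptions hold in all sections.

$\mathcal C1$ We have $x_i=(i-\frac12)/n$ and $m=\mu+d\,1_{[t,1]}$, where $\mu$ is Lipschitz continuous, $d>0$ and $t\in(0,1)$.

$\mathcal C2$ $K$ is a bounded probability density, positive on $(-1,1)$, zero outside $[-1,1]$, and Lipschitz continuous on each of finitely many pieces.

$\mathcal C3$ $L$ is a probability density with $L(0)>0$. Its derivative is Lipschitz continuous, and $L'$ and $L''$ are integrable.

$\mathcal C4$ $g\to0$, $h\to0$ and $N\to\infty$.

$\mathcal C5$ $f$ is bounded, vanishes outside an open interval $\mathcal I=(a_1,a_2)$ with $-\infty\le a_1<0<a_2\le\infty$, and is bounded away from zero on compact subsets of $\mathcal I$.

Integrability of $L''$ is our only addition to the assumptions of Hillebrand and Müller (2004); see the remark after Theorem 2. The applications concern three classes of densities.

$\mathcal A$ $f$ has a bounded continuous derivative on $\mathbb R$, and $yf'(y)<0$ on $\mathcal I\setminus\{0\}$.

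$\mathcal B$ As $\mathcal A$, except that $f'$ vanishes at finitely many points $y_1,\dots,y_k\in\mathcal I\setminus\{0\}$, $k\ge1$. Near $y_j$, $|f'(y)|$ lies between two positive multiples of $|y-y_j|^{\alpha_j}$, where $\alpha_j>0$. With $\alpha:=\max_j\alpha_j$ we have $\int|v|^\alpha L(v)\,dv<\infty$.

$\mathcal U$ $f$ is nondecreasing on $(-\infty,0]$, nonincreasing on $[0,\infty)$ and continuous at 0, and $f(y)<f(0)$ for $y\ne0$.

We evaluate the smoother at points $\xi_n$ in a fixed compact subset of $(0,1)$. It is called *consistent at $\xi_n$* if

$$e_n:=m_n(\xi_n)-m(x_{i_0})\to0\quad\text{in probability.}$$

For $\xi_n\equiv x\neq t$ this is ordinary consistency. Put

$$w_i:=\frac{K((\xi_n-x_i)/h)}{\sum_jK((\xi_n-x_j)/h)},\qquad \theta_i:=m(x_i)-m(x_{i_0}),\qquad U_i:=\theta_i+\varepsilon_i .$$

Then $e_n$ is the end point of the ascent from $\varepsilon_{i_0}$ on the probability density

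$$H_n(y):=\sum_iw_iL_g(y-U_i).$$

The letters $c,C$ denote positive constants that do not depend on $n$, and estimates are meant for large $n$. The denominator of $w_i$ is $N(1+o(1))$, and one half of the window lies, up to one design point, on the same side of $t$ as $x_{i_0}$. Hence:

$(W)$ At most $CN$ weights are nonzero, and $w_i\le C/N$. There is a set $G_n$ of at least $cN$ indices with $w_i\ge c/N$ and $\max_{i\in G_n}|\theta_i|\to0$.

**Lemma 1** *The estimator exists, and $H_n'(e_n)=0$. For $z\le\varepsilon_{i_0}$:*

*(i) if $H_n'(z)>0$, then $e_n\ge z$;*

*(ii) if $H_n'<0$ on $[z,\varepsilon_{i_0}]$, then $e_n<z$.*

*The mirror images of (i) and (ii) hold for $z\ge\varepsilon_{i_0}$.*

**Proof.** Since $H_n\ge0$ tends to zero at $\pm\infty$, there is a local maximum in any direction of ascent. Continuity of $H_n'$ gives $H_n'(e_n)=0$, and this implies (ii). Claim (i) is clear if $H_n'(\varepsilon_{i_0})\ge0$. Otherwise $H_n$ attains its maximum over $[z,\varepsilon_{i_0}]$ at an interior point, which the ascent cannot pass. $\square$

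## 3 A criterion for consistency of $m_n(x)$

For $y\in\mathcal I$ let $b_n(y):=EH_n'(y)$ and $s_n^2(y):=\operatorname{var}H_n'(y)$. For $y\neq0$ define

$$\rho_n(y):=-\operatorname{sign}(y)\frac{b_n(y)}{s_n(y)},\qquad u_n(y):=\max\{1,\rho_n(y)\}.$$

Thus $\rho_n$ is the mean slope towards 0, measured in standard deviations. For a compact interval $I\subset\mathcal I\setminus\{0\}$ set

$$J_n(I):=\frac1g\int_{\mathbb R}\max_{z\in I}\exp\Big\{-\frac12\Big(u_n(z)+\frac{|y-z|}g\Big)^2\Big\}\,dy. \tag{1}$$

The maximum over $z$ accounts for narrow dips of $\rho_n$.

**Theorem 1** *Under Assumptions $\mathcal C1$ to $\mathcal C5$, the smoother is consistent at $\xi_n$ if and only if*

$$\lim_{n\to\infty}J_n(I)=0\quad\text{for every compact interval } I\subset\mathcal I\setminus\{0\}.$$

The functional $J_n$ is monotone and subadditive in $I$. Let $\Psi$ be the standard normal tail function, and let $I$ be the union of intervals $I_k$ of length at most $g$. Then

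$$\max\Big\{\Psi\big(\min_Iu_n\big),\ \frac1g\int_Ie^{-u_n^2/2}\,dy\Big\}\le J_n(I)\le3\sum_k\exp\Big(-\frac12\min_{I_k}u_n^2\Big). \tag{2}$$

For the lower bounds, take in (1) a minimizer $z$ of $u_n$, or $z=y$. For the upper bound, use $(u+s)^2\ge u^2+2s$ for $u\ge1$, $s\ge0$. In particular, $J_n(I)\to0$ forces $\min_I\rho_n\to\infty$.

The proof of Theorem 1 needs two lemmas and a proposition. In these, $D\subset\mathcal I$ is a fixed compact interval on which the constants may depend, and $r_n(y,z)$ is the correlation of $H_n'(y)$ and $H_n'(z)$.

**Lemma 2** *For $y,z\in D$ and $\tau:=(z-y)/g$,*

$$|b_n(y)|\le C/g,\qquad c\le Ng^3s_n^2(y)\le C, \tag{3}$$

$$c\min(\tau^2,1)\le1-r_n(y,z)\le C\tau^2, \tag{4}$$

$$\sum_{k\in\mathbb Z}\ \sup_{z\in D\cap[kg,(k+1)g]}r_n(y,z)_+\le C. \tag{5}$$

**Proof.** Substitution gives $|EL_g'(y-U_i)|\le\|f\|_\infty\|L'\|_1/g$, which is the first claim. For $\psi:=\beta_1L'+\beta_2L'(\cdot+\tau)$ we have

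$$v_n:=\operatorname{var}\big(\beta_1H_n'(y)+\beta_2H_n'(z)\big)=\frac1{g^4}\sum_iw_i^2\operatorname{var}\psi\Big(\frac{y-U_i}g\Big)\le\frac{C\|\psi\|_2^2}{Ng^3}.$$

This gives the upper bound for $s_n$.

For lower bounds, put $\chi_\tau:=L'(\cdot+\tau)$ if $|\tau|>1$, and $\chi_\tau:=\int_0^1L''(\cdot+s\tau)\,ds$ if $|\tau|\le1$. Then $\psi=\gamma_1L'+\gamma_2\chi_\tau$ with $|\gamma_2|=|\beta_2|\min(|\tau|,1)$.

The functions $L'$ and $\chi_\tau$ are linearly independent, because their Fourier transforms differ by a nonconstant analytic factor. This also holds for $L'$ and $L'(\cdot\pm1)$. Their Gram determinant in $L^2$ is continuous on each of the two ranges of $\tau$ and tends to $\|L'\|_2^4$ as $|\tau|\to\infty$. Their $L^1$ and $L^2$ norms are bounded. Therefore, uniformly in $\tau$,

$$\|\psi\|_2^2\ge c(\gamma_1^2+\gamma_2^2),\qquad\|\psi\|_1^2\le C(\gamma_1^2+\gamma_2^2).$$

Choose $\delta>0$ such that $f\ge c$ on the closed $2\delta$-neighborhood $D'$ of $D$. For $i\in G_n$, the interval $V:=(y-\theta_i-D')/g$ contains all $v$ with $|v|\le\delta/g$ or $|v+\tau|\le\delta/g$. Hence $|V|\ge2\delta/g$, and the $L^2$ norms of $L'$ and $\chi_\tau$ outside $V$ tend to zero uniformly. It follows that

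$$\operatorname{var}\psi\Big(\frac{y-U_i}g\Big)\ge cg\min_a\int_V(\psi-a)^2\,dv\ge cg\Big(\int_V\psi^2\,dv-\frac{\|\psi\|_1^2}{|V|}\Big)\ge cg(\gamma_1^2+\gamma_2^2).$$

By $(W)$, $v_n\ge c(\gamma_1^2+\gamma_2^2)/(Ng^3)$. The choice $\beta_2=0$ completes (3). The choice $\beta_1=1/s_n(y)$, $\beta_2=-1/s_n(z)$ gives the lower bound in (4).

For $\beta_1=-\beta_2=1$ we have $\|\psi\|_2\le|\tau|\,\|L''\|_2$. The upper bound in (4) now follows from the inequality $\big\|X/\|X\|-X'/\|X'\|\big\|\le2\|X-X'\|/\|X\|$ in $L^2(P)$, applied to the centered variables.

Finally, substitution and (3) give

$$r_n(y,z)\le C\int|L'(v)L'(v+\tau)|\,dv+Cg.$$

The suprema of $|L'|$ over consecutive unit intervals sum to at most $\|L'\|_1+\|L''\|_1$. Since only $O(1/g)$ values of $k$ contribute, (5) follows. $\square$

**Lemma 3** *Let $I\subset D\setminus\{0\}$ be a compact interval and $Z$ a centered Gaussian process on $I$ with covariance $r_n$. For every finite $T\subset I$,*

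$$P\big(Z(y)\ge u_n(y)\text{ for some }y\in T\big)\le CJ_n(I). \tag{6}$$

*Moreover, there are $p\le1+|I|\max_Iu_n/g$ points $z_j\in I$ with*

$$P\big(Z(z_j)>u_n(z_j)\text{ for some }j\big)\ge\frac{J_n(I)}{C+J_n(I)}. \tag{7}$$

*The constants do not depend on $I$.*

**Proof.** Rescale so that $g=1$, and drop the index $n$.

*Step 1: choice of the points.* Successively let $z_j$ minimize $u$ over the part of $I$ not covered by $B_1,\dots,B_{j-1}$, where

$$u_j:=u(z_j),\qquad B_j:=(z_j-1/u_j,\ z_j+1/u_j).$$

Then $u_1\le u_2\le\dots$, and $|z_k-z_j|\ge1/u_j$ for $j<k$. Consequently,

$$\text{an interval of length }\lambda\text{ contains at most }1+\lambda v\text{ points }z_j\text{ with }u_j\le v. \tag{8}$$

So the construction stops after $p\le1+|I|\max u$ steps. Every $z\in I$ lies in some $B_j$ with $u(z)\ge u_j$, namely the first one that covers it.

Put $S:=\sum_j\Psi(u_j)$, and recall that $\Psi(u)$ is of exact order $e^{-u^2/2}/u$ for $u\ge1$. The intervals $\{|y-z_j|<1/(2u_j)\}$ are disjoint, and on the $j$-th one the integrand of (1) is at least $ce^{-u_j^2/2}$. On the other hand, the integrand is everywhere at most $\sum_je^{-u_j^2/2}e^{-u_j\operatorname{dist}(y,B_j)}$. Integration gives

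$$cS\le J(I)\le CS. \tag{9}$$

*Step 2: proof of (6).* For standard normal $X,X'$ with correlation $r$ and density $\varphi_r$, the identity of Plackett (1954) and an elementary estimate give

$$\frac{\partial}{\partial r}P(X\ge a,X'\ge a')=\varphi_r(a,a')\le\frac{1}{2\pi\sqrt{1-r^2}}\exp\Big(-\frac{a^2+a'^2}{2(1+|r|)}\Big). \tag{10}$$

Integrating from $r(y,z)$ to 1 and using (4), we obtain

$$P\big(Z(y)<a\le Z(z)\big)\le e^{-a^2/2}\arccos r(y,z)\le Ce^{-a^2/2}|y-z|.$$

Summation over consecutive points of $T\cap B_j$ yields

$$P\big(\max_{T\cap B_j}Z\ge u_j\big)\le\Psi(u_j)+Ce^{-u_j^2/2}/u_j\le C\Psi(u_j).$$

With the covering property of the $B_j$ and (9), this proves (6).

*Step 3: proof of (7).* Let $A_j:=\{Z(z_j)>u_j\}$. Fix $j$, and for $k>j$ write $\tau_k:=|z_k-z_j|$ and $r_k:=r(z_j,z_k)$.

First let $\tau_k\le1$. Considering $Z(z_j)+Z(z_k)$, we have $P(A_j\cap A_k)\le\Psi(v)$ with $v:=(u_j+u_k)/\sqrt{2(1+r_k)}$. By (4),

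$$v^2\ge\Big(\frac{u_j+u_k}2\Big)^2\Big(1+\frac{1-r_k}2\Big)\ge u_j^2+\Big(\frac{u_k}{u_j}-1\Big)+cu_j^2\tau_k^2 .$$

By (8), at most $2(l+2)$ indices $k$ satisfy $l\le u_k/u_j<l+1$ and $q\le u_j\tau_k<q+1$. Since $\Psi(v)e^{v^2/2}$ is decreasing,

$$\sum_{k>j,\ \tau_k\le1}P(A_j\cap A_k)\le\Psi(u_j)\sum_{l\ge1,\ q\ge0}2(l+2)e^{-(l-1)/2-cq^2}\le C\Psi(u_j).$$

Now let $\tau_k>1$, so that $r_k\le1-c$. We integrate (10) from 0 to $r_k$ and use $u_k\ge u_j$ to get

$$\operatorname{cov}(1_{A_j},1_{A_k})\le C(r_k)_+e^{-u_j^2/2-cu_k^2}\le C\Psi(u_j)\,(r_k)_+\,u_ke^{-cu_k^2}.$$

By (8), the sum of $u_ke^{-cu_k^2}$ over the points of any unit interval is bounded. By (5), these covariances therefore sum to at most $C\Psi(u_j)$.

Thus the number $X$ of events $A_j$ that occur has $EX=S$ and $\operatorname{var}X\le CS$. Hence $P(X>0)\ge S^2/EX^2\ge S/(C+S)$, and (9) gives (7). $\square$

**Proposition 1** *Let $Ng^2\ge1$. Uniformly in compact intervals $I\subset D\setminus\{0\}$ and in the value of $\varepsilon_{i_0}$,*

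$$P\big(yH_n'(y)\ge0\text{ for some }y\in I\mid\varepsilon_{i_0}\big)\le CJ_n(I)+o(1), \tag{11}$$

$$P\big(yH_n'(y)>0\text{ for some }y\in I\mid\varepsilon_{i_0}\big)\ge\frac{J_n(I)}{C+J_n(I)}-o(1). \tag{12}$$

**Proof.** By symmetry let $I\subset(0,\infty)$. Obtain $H_n^*$ from $H_n$ by replacing $\varepsilon_{i_0}$ with an independent copy. Put $Z_n:=((H_n^*)'-b_n)/s_n$ and $\eta:=N^{-1/8}$. Then $Z_n$ is independent of $\varepsilon_{i_0}$ and has covariance $r_n$. By (3) and $Ng\ge N^{1/2}$,

$$\Big|\frac{H_n'}{s_n}-(Z_n-\rho_n)\Big|\le\frac{C}{\sqrt{Ng}}\le\eta\quad\text{on }I. \tag{13}$$

We use two results from Chernozhukov et al. (2017). Let $X_1,\dots,X_M$ be independent centered vectors in $\mathbb R^p$, where $M\ge4$ and $p\ge3$. Suppose that $|X_{ij}|\le B$ and $M^{-1}\sum_iEX_{ij}^2=1$ for all coordinates $j$. Let $\Gamma$ be the centered Gaussian vector with the covariance of $M^{-1/2}\sum_iX_i$.

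- The probabilities of any hyperrectangle under these two vectors differ by at most $C(B^2\log^7(pM)/M)^{1/6}$ (their Proposition 2.1).
- Adding $a>0$ to all coordinates of $v$ changes $P(\Gamma\le v)$ by at most $Ca\sqrt{\log p}$ (Nazarov's inequality, their Lemma A.1).

Apply these to $(Z_n(y))_{y\in T}$, where $T\subset I$ has at most $N^4$ points; coordinates may be repeated to ensure $p\ge3$. The number $M$ of nonzero weights is of order $N$, and (3) allows $B=Cg^{-1/2}$. Since $(\log^7N)/(Ng)\to0$, we obtain, uniformly in $T$ and $|a|\le3\eta$,

$$P(Z_n\le u_n+a\text{ on }T)=P(Z\le u_n\text{ on }T)+o(1). \tag{14}$$

For (12), let $T$ consist of the points of Lemma 3. There are at most $CN$ of them, since $u_n\le C\sqrt{Ng}$ by (3). If $Z_n(z_j)>u_n(z_j)+\eta$, then $H_n'(z_j)>0$ by (13). So (7) and (14) give the claim.

For (11), we may assume $\rho_n\ge1$ on $I$, since otherwise $J_n(I)\ge\Psi(1)$. Let $T$ be a grid of mesh at most $N^{-3}$ in $I$. The function $H_n'$ has Lipschitz constant $Cg^{-3}$, and $Cg^{-3}N^{-3}\le\eta s_n$. If $H_n'\ge0$ somewhere in $I$, then (13) shows that $Z_n\ge u_n-2\eta$ somewhere in $T$. Now apply (14) and (6). $\square$

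**Proof of Theorem 1.** We first note a consequence of $0\le EH_n\le\|f\|_\infty$. By the mean value theorem and (3), every nondegenerate compact interval in $\mathcal I\setminus\{0\}$ contains points $y_n$ with

$$|\rho_n(y_n)|\le C\sqrt{Ng^3}. \tag{15}$$

*Sufficiency.* By (2) and (15), the condition implies $Ng^3\to\infty$, so Proposition 1 applies. Let $a_1<c_1<-\delta<0<\delta<c_2<a_2$. By (11), with probability tending to one, $H_n'>0$ on $[c_1,-\delta]$ and $H_n'<0$ on $[\delta,c_2]$. If also $\varepsilon_{i_0}\in[c_1,c_2]$, then $|e_n|\le\delta$ by Lemma 1. The probability that $\varepsilon_{i_0}\notin[c_1,c_2]$ can be made arbitrarily small.

*Necessity.* By Lemma 1(i) and symmetry, it suffices to find $I=[y',y'']\subset(0,a_2)$ such that, along a subsequence,

$$P\big(\varepsilon_{i_0}>y''\text{ and }H_n'>0\text{ somewhere in }I\big)\ge c, \tag{16}$$

because $e_n\ge y'$ on this event. Note that $P(\varepsilon_{i_0}>y'')>0$. Suppose that $J_n(I)\ge c$ along a subsequence. After passing to a further subsequence, one of three cases holds.

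*Case 1: $Ng^2\ge1$.* Then (16) follows from (12).

*Case 2: $Ng^2<1$ and $Ng\ge c$.* Take any nondegenerate $I\subset(0,a_2)$ and $y_n$ as in (15), so that $\rho_n(y_n)\to0$. Write $H_n'(y_n)/s_n(y_n)=\sum_iX_i-\rho_n(y_n)$, where $X_i$ is the centered contribution of $U_i$. Then $|X_i|\le C/\sqrt{Ng}\le C$ and $EX_{i_0}^2\le C/N$.

The sum $X:=\sum_{i\ne i_0}X_i$ is independent of $\varepsilon_{i_0}$, with $EX^2\to1$ and $EX^4\le C$. Hölder's inequality gives $EX_+=\frac12E|X|\ge c$, and the Paley–Zygmund inequality gives $P(X>c)\ge c$. Since $H_n'(y_n)/s_n(y_n)=X+o_P(1)$, (16) follows.

*Case 3: $Ng\to0$.* Again take any nondegenerate $I$, and let $j\in G_n\setminus\{i_0\}$. With probability at least $c$, we have $\varepsilon_{i_0}>y''$ and $U_j$ lies in the right half of $I$. If in addition $H_n'\le0$ on $I$, then

$$1\ge\int_{y'}^{U_j}H_n\,dy\ge\frac{|I|}2H_n(U_j)\ge\frac{cL(0)}{Ng}.$$

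This is false for large $n$, so (16) holds. $\square$

The design entered this section only through $(W)$. Theorem 1 therefore holds for every array of weights and shifts with that property. An example is the image model of Hillebrand and Müller (2007), with $N=n^2h^2$, at a grid point on a corner of positive angle.

## 4 Consistency of $m_n(x)$ under Assumptions $\mathcal A$ in a smooth region

**Theorem 2** *Let Assumptions $\mathcal A$ hold and let $x\in(0,1)\setminus\{t\}$. Then $m_n(x)$ is consistent if and only if*

$$\frac{nh_ng_n^3}{\log(1/g_n)}\to\infty. \tag{17}$$

**Proof.** We have

$$b_n(y)=\sum_iw_i\int L(v)f'(y-\theta_i-gv)\,dv, \tag{18}$$

and $\theta_i=O(h)$ in the window. Hence $b_n\to f'$ uniformly on compact sets.

On a compact interval $I$ where $yf'(y)<0$, (3) gives $\rho_n\ge c\sqrt{Ng^3}$. By (2), $J_n(I)\le Cg^{-1}e^{-cNg^3}$, which tends to zero under (17).

Conversely, let $Ng^3\le q\log(1/g)$ along a subsequence, with $q<\infty$. The constants in (3) are uniform near 0, and $f'(0)=0$. So there is a nondegenerate interval $I$ near 0 on which $u_n^2\le\log(1/g)$ eventually along the subsequence. By (2), $J_n(I)\ge|I|g^{-1/2}\to\infty$. Both claims now follow from Theorem 1. $\square$

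For $g=N^{-a}$ with $a>0$, the known range $a<1/4$ thus grows to $a<1/3$, and every $a\ge1/3$ gives inconsistency.

Condition (17) is the analogue of the condition of Silverman (1978), and its sufficiency does not need integrability of $L''$. Indeed, Bernstein's inequality gives $P(|H_n'(y)-b_n(y)|>\delta)\le2e^{-cNg^3}$. A union bound over a grid of mesh $g^4$ then shows that $H_n'\to f'$ in probability, uniformly on compact sets, and Lemma 1 applies.

Proposition 1 is uniform in $I$, so it also locates the point at which the ascent stops.

**Theorem 3** *Let Assumptions $\mathcal A$ and (17) hold and let $x\in(0,1)\setminus\{t\}$. Assume that $f''(0)$ exists and is negative, $\int|v|L(v)\,dv<\infty$, $Ng^5\to0$ and $Ng^3h^2=O(1)$. Put $\kappa:=\int K^2\int(L')^2$ and*

$$z_n:=\frac1{|f''(0)|}\Big(\frac{\kappa f(0)\log(1/(Ng^5))}{Ng^3}\Big)^{1/2}.$$

*Then*

$$\frac{m_n(x)-m(x)}{z_n}-\operatorname{sign}(\varepsilon_{i_0})\to0\quad\text{in probability.}$$

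**Proof.** Let $\Lambda:=\log(1/(Ng^5))$. Then $\Lambda\to\infty$ and $\Lambda\le2\log(1/g)$. The assumptions give $z_n\to0$, $h=o(z_n)$ and

$$z_n/g=c\,\Lambda^{1/2}e^{\Lambda/2}\to\infty. \tag{19}$$

Since $N\sum_iw_i^2\to\int K^2$, substitution shows that $Ng^3s_n^2\to\kappa f$ uniformly on compact sets.

Write $f'(y)=(f''(0)+\omega(y))y$, where $\omega$ is bounded and tends to zero at 0. By (18), for $0<y\le\delta$,

$$|b_n(y)-f''(0)y|\le y\Big(\sup_{|z|\le2\delta}|\omega(z)|+o(1)\Big)+C(g+h).$$

Hence for every $\gamma\in(0,1/4]$ there is $\delta\in(0,a_2)$ such that eventually $\rho_n>1$ and

$$(1-\gamma)\Lambda\frac{y^2}{z_n^2}\le\rho_n^2(y)\le(1+\gamma)\Lambda\frac{y^2}{z_n^2}\quad\text{on }[z_n/2,\delta].$$

For $I_n:=[(1-2\gamma)z_n,(1-\gamma)z_n]$, (2) and (19) give

$$J_n(I_n)\ge\gamma\frac{z_n}g\,e^{-(1+\gamma)(1-\gamma)^2\Lambda/2}\to\infty,$$

because $(1+\gamma)(1-\gamma)^2<1$. Similarly, because $(1-\gamma)(1+\gamma)^2>1$,

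$$J_n\big([(1+\gamma)z_n,\delta]\big)\le3e^{-(1-\gamma)(1+\gamma)^2\Lambda/2}\sum_{k\ge0}e^{-kg/(2z_n)}\to0.$$

Also $J_n([\delta,c_2])\to0$ for every $c_2\in(\delta,a_2)$, by the proof of Theorem 2.

By Proposition 1, with probability tending to one, $H_n'$ is negative on $[(1+\gamma)z_n,c_2]$ and positive somewhere in $I_n$. If $2z_n\le\varepsilon_{i_0}\le c_2$, Lemma 1 then gives $1-2\gamma\le e_n/z_n\le1+\gamma$. Negative starting values are treated in the same way. Since $\gamma$ and $c_2$ are arbitrary and $m(x_{i_0})-m(x)=o(z_n)$, the claim follows. $\square$

The limit law has atoms at $\pm1$. By the convergence of types theorem, no affine normalization then gives a nondegenerate normal limit. The bandwidths $h=n^{-1/2}$, $g=n^{-1/9}$ satisfy the conditions of Theorem 3 as well as $Ng^4\to\infty$. So the remark in Section 3 of Hillebrand and Müller (2004), that consistency entails asymptotic normality for smooth $L$, needs a further restriction on the bandwidths.

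## 5 Consistency of $m_n(x)$ at a jump point

Let $\xi_n^-$ be the largest design point below $t$, and let $\xi_n^+:=\xi_n^-+1/n$.

**Theorem 4** *(a) For every $f$ satisfying $\mathcal C5$, consistency at both $\xi_n^-$ and $\xi_n^+$ implies $a_2-a_1\le d$.*

*(b) Under Assumptions $\mathcal A$, the smoother is consistent at both $\xi_n^-$ and $\xi_n^+$ if and only if $a_2-a_1\le d$ and (17) holds.*

**Proof.** (a) Mark quantities belonging to $\xi_n^\pm$ by $\pm$, and put $d_n:=m(\xi_n^+)-m(\xi_n^-)$, so that $d_n\to d$. If $a_2-a_1>d$, there is a point $y_0\in(0,a_2)\cap(a_1+d,d)$. Eventually $y_0-d_n$ lies in a fixed compact subinterval of $(a_1,0)$. By Theorem 1, (2) and (3), consistency at both points implies

$$b_n^+(y_0-d_n)-b_n^-(y_0)\ge c(Ng^3)^{-1/2}.$$

Both terms on the left are weighted means of the numbers $EL_g'(m(\xi_n^-)+y_0-Y_i)$, which are bounded by $C/g$. Since $K$ has bounded variation, $\sum_i|w_i^+-w_i^-|\le C/N$. The left side is therefore at most $C/(Ng)$. This gives $N/g\le C$, a contradiction.

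(b) By (a) we may assume $a_2-a_1\le d$. At $\xi_n^\mp$, the indices on the same side of $t$ have $\theta_i=O(h)$ and total weight tending to some $\lambda>0$. The other indices in the window have $\theta_i=\pm d+O(h)$. Since $f'(y\mp d)=0$ for $y\in\mathcal I$, (18) gives $b_n\to\lambda f'$ uniformly on compact subsets of $\mathcal I$. The proof of Theorem 2 applies with $\lambda f'$ in place of $f'$. $\square$

## 6 Consistency and inconsistency under Assumptions $\mathcal B$ and $\mathcal U$

At a saddle point the slope of $f$ vanishes, but smoothing creates a small slope of the correct sign. The next theorem says when this is enough.

**Theorem 5** *Let Assumptions $\mathcal B$ hold and let $x\in(0,1)\setminus\{t\}$. Then $m_n(x)$ is consistent if*

$$nh_ng_n^{3+2\alpha}\to\infty. \tag{20}$$

*If $h_n=O(g_n)$, or if $m$ is constant near $x$, then (20) is also necessary.*

**Proof.** Condition (20) implies (17). By the proof of Theorem 2 and subadditivity, it remains to consider $I=[y_j-\delta,y_j+\delta]$ for small $\delta$, say with $y_j>0$. Choose $\delta$ so that $-f'(y)\ge c|y-y_j|^\alpha$ for $|y-y_j|\le3\delta$.

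In (18), the range $|v|>\delta/g$ contributes $o(g^\alpha)$, by the moment condition. On the remaining range the integrand is nonpositive, and $L\ge c$ near 0. Hence, for $y\in I$,

$$-b_n(y)\ge c\sum_iw_i\big(g+|y-y_j-\theta_i|\big)^\alpha-o(g^\alpha)\ge c\big(g+|y-y^*|\big)^\alpha .$$

Here $y^*$ is a weighted median of the numbers $y_j+\theta_i$, so that at least half of the weight has $|y-y_j-\theta_i|\ge|y-y^*|$. By (2) and (3),

$$J_n(I)\le C\sum_{k\ge1}\exp\big(-cNg^{3+2\alpha}k^{2\alpha}\big)\to0.$$

For necessity, choose $j$ with $\alpha_j=\alpha$. Then $|f'(y)|\le C|y-y_j|^\alpha$ for all $y$. Under either extra hypothesis, $\theta_i=O(g)$ in the window, and (18) gives $|b_n(y_j)|\le Cg^\alpha$. Thus $|\rho_n(y_j)|\le C(Ng^{3+2\alpha})^{1/2}$. Consistency requires $\rho_n(y_j)\to\infty$, and hence (20). $\square$

For an ordinary shoulder, $\alpha=2$, the condition is $Ng^7\to\infty$, in agreement with the critical bandwidth order in Cheng and Hall (1999). The inconsistency at saddle points found by Hillebrand and Müller (2004) can thus be removed under Assumptions $\mathcal B$ by letting the scale shrink more slowly.

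With the Gaussian score function, flat pieces can be crossed as well. Let $\ell\in[0,\infty]$ be the supremum of the lengths of the subintervals of $\mathcal I$ on which $f$ is constant, and put

$$Q:=\liminf_{n\to\infty}g_n^2\log(nh_n).$$

**Theorem 6** *Let Assumptions $\mathcal U$ hold and let $L$ be the standard normal density. Let $\xi_n\equiv x\in(0,1)\setminus\{t\}$, or let $\xi_n=\xi_n^\pm$ and $a_2-a_1<d$. The smoother is consistent at $\xi_n$ if $Q>\ell^2/4$ or $Q=\infty$. It is inconsistent if $Q<\ell^2/4$.*

*In particular, $m_n(x)$ with $x\ne t$ is consistent for every density satisfying $\mathcal U$ if and only if $g_n^2\log(nh_n)\to\infty$.*

**Proof.** The finite signed measure $df$ is nonnegative on $(-\infty,0)$, nonpositive on $(0,\infty)$, and has no atom at 0. We have

$$b_n(y)=\sum_iw_i\int L_g(y-\theta_i-z)\,df(z). \tag{21}$$

Let $Q>\ell^2/4$ or $Q=\infty$. By symmetry it suffices to consider a compact interval $I\subset(0,a_2)$. Let $\nu$ be the restriction of $-df$ to $(0,\infty)$, and let $\Delta(y)$ be the distance from $y\in I$ to the support of $\nu$.

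The measure $\nu$ charges $(0,y)$, and its support contains $a_2$ if $a_2<\infty$. Hence $\Delta(y)<y$ and $\Delta(y)\le a_2-y$. Since $f$ is constant on $(y-\Delta(y),y+\Delta(y))$, we also have $\Delta(y)\le\ell/2$.

Positive contributions to (21) come from the part of $df$ on $(-\infty,0)$ and, at a jump, from the copy of $df$ shifted by approximately $\pm d$. The sets $(-\infty,0]$ and, at a jump, $[a_1\pm d,a_2\pm d]$ have distance greater than $\Delta(y)$ from $y$. For the latter sets this uses $a_2-a_1<d$. By compactness there is $\gamma>0$ such that these distances are at least $\Delta(y)+4\gamma$ on $I$, and

$$R:=\max_I\Delta+2\gamma\quad\text{satisfies}\quad R^2<Q.$$

Again by compactness, the $\nu$-mass within distance $\Delta(y)+\gamma$ of $y$ is bounded below on $I$.

Eventually each $\theta_i$ in the window is within $\gamma$ of 0 or, at a jump, of $\pm d$. The indices of the first kind have total weight at least $c$. Therefore, on $I$,

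$$-b_n\ge\frac1g\Big(ce^{-(\Delta+2\gamma)^2/(2g^2)}-Ce^{-(\Delta+3\gamma)^2/(2g^2)}\Big)\ge ce^{-R^2/(2g^2)}.$$

By (3),

$$\rho_n\ge cg^{3/2}\exp\Big(\frac{g^2\log N-R^2}{2g^2}\Big)\ge e^{c/g^2}.$$

So $J_n(I)\to0$ by (2), and Theorem 1 gives consistency.

Now let $Q<\ell^2/4$. Choose $R<R'$ with $R^2>Q$ such that $f$ is constant on an interval $(y_0-R',y_0+R')\subset\mathcal I$. Then $y_0\neq0$. Eventually all shifted measures in (21) have their mass at distance at least $R$ from $y_0$. Thus

$$|\rho_n(y_0)|\le Cg^{1/2}\exp\Big(\frac{g^2\log N-R^2}{2g^2}\Big),$$

which tends to zero along a subsequence. By (2) and Theorem 1, the smoother is inconsistent.

The last assertion follows because $\mathcal U$ contains densities with arbitrarily large $\ell$. $\square$
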